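# Learning k-bounded context-free grammars without parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin proved that context-free grammars with at most $k$ non-terminal occurrences on each right-hand side can be learned in polynomial time from equivalence queries and non-terminal membership queries. We prove the same theorem with one lemma and a count, using an algorithm that never parses a string.

## 1 Introduction

The problem studied here is to recover a context-free grammar from a teacher who can test a proposed grammar and can say whether a given non-terminal derives a given string. Angluin gave a polynomial-time solution for Chomsky normal form [1], and then for all $k$-bounded grammars [2]. The larger class allows empty productions, chain productions, and terminal strings of any length inside a production.

Her algorithm responds to a wrongly generated string by parsing it and then locating a faulty production with Shapiro's diagnosis method [7]. A parse tree can be exponentially large, so she introduces parse-DAGs, designs a parser that builds them, and analyzes diagnosis on them. Sakakibara [5] and Sakamoto, Hirata and Arimura [6] extend the theorem to classes of elementary formal systems. To our knowledge, these later proofs also construct a derivation and trace the error through it.

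We show that parsing and diagnosis can both be dropped. The evidence against a faulty production consists of a bounded number of substrings of the counter-example, so the learner can try every possibility. The list of possibilities is the same one it already needs for proposing new productions. What remains is one enumeration and one lemma, each used for both kinds of counter-example.

The choice of candidate productions and the way of counting rounds are Angluin's. The argument for the lemma is the one underlying Shapiro's method. Testing all candidate rules against a finite stock of observed strings is a familiar device in distributional learning [3, 4, 8], where it is used for identification in the limit. Our contribution is to combine these ideas into a shorter proof.

## 2 Preliminaries

### 2.1 Grammars and languages

A *context-free grammar* $G=(T,N,P,S)$ has terminals $T$, non-terminals $N$, a start symbol $S\in N$, and a finite set $P$ of *productions*

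$$A\to x_0A_1x_1\cdots A_mx_m, \tag{1}$$

where $m\ge 0$, $A,A_1,\ldots,A_m\in N$, and $x_0,\ldots,x_m\in T^*$. It is *$k$-bounded* if $m\le k$ in all its productions, and *simple* if $N=\{S\}$. Its *size* is $|T|+|N|+|P|$ plus the total length of its right-hand sides.

We write $L_G(A)$ for the set of terminal strings derivable from $A$. These are the yields of the finite parse trees of $G$ with root label $A$. Put $L(G)=L_G(S)$, and call two grammars *equivalent* if they have the same language. The empty string $\lambda$ counts as a substring of every string.

From now on $k\ge 0$ is a constant, and all grammars share the same $T$, $N$ and $S$.

### 2.2 Instances and failure

Let $w\in T^*$. An *instance in $w$* consists of a production (1) with $m\le k$, together with strings $y_1,\ldots,y_m\in T^*$, such that

$$y=x_0y_1x_1\cdots y_mx_m$$

is a substring of $w$. The production need not belong to any particular grammar. The instance *fails in* a grammar $K$ if

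$$y_i\in L_K(A_i)\ \text{ for all } i, \qquad\text{but}\qquad y\notin L_K(A).$$

For example, when $k\ge 1$, the production $S\to aS$ with $y_1=ab$ is an instance in $aab$. It fails in the grammar $S\to\lambda\mid aSb$, which derives $ab$ but not $aab$.

If (1) is a production of $K$ and each $A_i$ derives $y_i$ in $K$, then $A$ derives $y$ in $K$. In other words,

$$\text{no instance of a production of } K \text{ fails in } K. \tag{2}$$

### 2.3 Types of queries

Let $G$ be the teacher's grammar. A *non-terminal membership query* asks whether $y\in L_G(A)$, for a string $y$ and a non-terminal $A$ chosen by the learner. A *membership query* is the case $A=S$. Whether an instance fails in $G$ can be decided with at most $k+1$ non-terminal membership queries.

An *equivalence query* submits a grammar $G'$. The teacher either confirms that $L(G')=L(G)$ or returns an arbitrary *counter-example* $w$ lying in exactly one of the two languages. It is *positive* if $w\in L(G)$ and *negative* otherwise.

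## 3 The learning algorithm

The setting is that of [2]. The teacher holds a $k$-bounded grammar $G=(T,N,P,S)$, and the learner is given $k$, $T$, $N$ and $S$.

**Theorem 1 (Angluin).** *For each fixed $k$, a grammar equivalent to an unknown $k$-bounded context-free grammar $G$ can be found with equivalence and non-terminal membership queries, in time polynomial in the size of $G$ and the maximum length of a counter-example.*

When $N=\{S\}$, every non-terminal membership query is a membership query, which gives the following special case.

**Corollary 2 (Angluin).** *If $G$ is also simple, equivalence and membership queries suffice, with the same time bound.*

**The Learning Algorithm**

1. Set $P'=\emptyset$.

2. Repeat the following *round*. Make an equivalence query with $G'=(T,N,P',S)$. If the teacher confirms it, output $G'$ and stop. Otherwise let $w$ be the counter-example, and ask whether $w\in L_G(S)$.

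   (a) If so, add to $P'$ every production that has an instance in $w$.

   (b) If not, delete from $P'$ every production that has an instance in $w$ that fails in $G$.

### 3.1 A counter-example contains a failing instance

**Lemma 3.** *Let $H$ and $K$ be grammars, with $H$ $k$-bounded, and let $w\in L_H(X)-L_K(X)$ for some non-terminal $X$. Then some production of $H$ has an instance in $w$ that fails in $K$.*

Take a parse tree of $H$ with root label $X$ and yield $w$. Call a node with non-terminal label $A$ and yield $y$ *bad* if $y\notin L_K(A)$. The root is bad, so we may choose a bad node of greatest depth.

Let (1) be the production of $H$ applied at this node, and let $y_1,\ldots,y_m$ be the yields of its non-terminal children. This is an instance in $w$, because $m\le k$ and the node's yield $y=x_0y_1x_1\cdots y_mx_m$ is a substring of $w$. It fails in $K$, because the node is bad and none of its children is. ∎

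### 3.2 Correctness and running time

We now prove Theorem 1. Any output has been confirmed by the teacher, so only termination and the time bound need proof. Note that $G'$ is always $k$-bounded, since instances have $m\le k$.

*Positive rounds.* If $w\in L(G)-L(G')$, then Lemma 3 with $(H,K)=(G,G')$ gives a production of $P$ with an instance in $w$ that fails in $G'$. By (2) this production is not in $P'$, and step (a) adds it. By (2) again, step (b) never deletes a production of $P$. So there are at most $|P|$ positive rounds.

*Negative rounds.* If $w\in L(G')-L(G)$, then Lemma 3 with $(H,K)=(G',G)$ shows that step (b) deletes at least one production from $P'$. So the number of negative rounds is at most the total number of insertions into $P'$. Each positive round makes finitely many insertions, and hence the algorithm stops.

*Time.* Let $M$ be the maximum length of a counter-example, or $0$ if there is none. An instance in a counter-example $w$ is determined by $m$, by $m+1$ non-terminals, and by the $2m+2$ positions in $w$ that delimit $x_0,y_1,x_1,\ldots,y_m,x_m$. Looping over these choices produces all instances in $w$, in a list of length at most

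$$B=(k+1)\,|N|^{k+1}(M+1)^{2k+2}.$$

Thus there are at most $|P|B$ insertions in all, and at most $|P|+|P|B+1$ rounds. At all times $P'$ has at most $|P|B$ productions, each with a right-hand side of length at most $M+k$.

A round writes down $G'$, asks one query about $w$, and runs through at most $B$ instances. For each instance it makes at most $k+1$ queries about substrings of $w$, and at most one insertion or deletion. Since $k$ is fixed, the total time is polynomial in the size of $G$ and $M$. ∎

The count applies equally to any initial part of the run. So the time used up to any moment is polynomial in the size of $G$ and the longest counter-example received so far.

The proof also covers the *full equivalence queries* of [2]. These ask whether $L_{G'}(X)=L_G(X)$ for every $X\in N$, and otherwise return a pair $(w,X)$ on which the grammars disagree. The learner then asks in step 2 whether $w\in L_G(X)$, and nothing else changes.

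## 4 Comparison with Angluin's algorithm

Step (a) adds exactly the candidate set $C(w)$ of [2]. The difference is in step (b), where Angluin builds a derivation of $w$ and searches it for one production to delete.

Here a derivation appears only in the proof of Lemma 3. It is never computed, so its size is irrelevant, and empty productions and cycles of chain productions need no attention. The following parts of [2] are therefore unnecessary:

- parse-DAGs and the bound on their size (Section 2.2 and Lemma 4 there);
- the parser, its correctness, and its running time (Section 3.1 and Lemmas 3 and 10 there);
- the diagnosis procedure and its running time (Section 3.2 and Lemmas 6 and 11 there).

No normal form theorem or standard parsing algorithm is used in their place. In addition, the two progress arguments of [2] become one. Its Lemma 7 finds a missing production and its Lemma 5 finds an incorrect one. Our Lemma 3 does both jobs, by exchanging the roles of the target and the hypothesis.

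The simplification has a cost in queries. Diagnosis asks only about the children of nodes along one path, while step (b) may ask about every pair of a substring and a non-terminal. If answers are stored, this is at most $|N|(|w|+1)^2$ queries in a round. In return, step (b) deletes at once every production that diagnosis could have returned from any derivation of $w$.

## 5 Remarks

The purpose of the bound $k$ is to keep the list of instances polynomially long. As in [2], the degree of the polynomial grows with $k$, and the hypothesis may contain many redundant productions. We do not address Angluin's question of finding a practical algorithm with a polynomial bound on its total time.

## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[2] D. Angluin. *Learning k-bounded context-free grammars.* Technical Report YALEU/DCS/RR-557, Yale University, 1987.

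[3] A. Clark, R. Eyraud, and A. Habrard. Using contextual representations to efficiently learn context-free languages. *Journal of Machine Learning Research*, 11:2707–2744, 2010.

[4] M. Kanazawa. Learning context-free grammars from positive data and membership queries. Invited paper, WoLLIC 2023.

[5] Y. Sakakibara. On learning Smullyan's elementary formal systems: towards an efficient learning method for context-sensitive languages. *Advances in Software Science and Technology*, 2:79–101, 1990.

[6] H. Sakamoto, K. Hirata, and H. Arimura. Learning elementary formal systems with queries. *Theoretical Computer Science*, 298:21–50, 2003.

[7] E. Shapiro. *Algorithmic Program Debugging.* MIT Press, 1983.

[8] R. Yoshinaka. General perspective on distributionally learnable classes. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 87–98, 2015.
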